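# On the critical contraction constant for chains with occupational self-interactions

Claude

*Autonomous unpublished manuscript*

Let a chain on the cube $[-1,1]^d$ move according to a kernel $K_m$ indexed by its own occupation measure $m$. Suppose that the kernels mix uniformly and depend regularly on $m$. Suppose also that the invariant probability of $K_m$ is a $\Lambda$-Lipschitz function of $m$ for the distance defined by half-spaces. For $\Lambda<1$ there is a unique fixed point, and we ask whether the chain finds it. It does so almost surely if $\Lambda<1/d$. For $d\geqslant2$ and $\Lambda=1/(1+\lfloor d/2\rfloor)$, we construct chains whose occupation measures converge weakly to a different limit, with probability arbitrarily close to one. The critical constant is therefore exactly $1/2$ in dimension two, and lies between $1/d$ and $2/(d+1)$ in general.

**Keywords:** self-interacting chain; contraction; half-space distance; measure of non-compactness; a.s. convergence

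## 1. Introduction

Del Moral & Miclo (2004) approximate the fixed point of a mapping on probability measures by the occupation measure of a single self-interacting chain. Their theory starts from a collection $\mathcal F$ of test functions and the distance it defines. The fixed point exists as soon as the mapping contracts this distance, but convergence of the chain is proved under a stronger, integral form of contraction.

We ask whether contraction alone is enough when the test functions are the indicators of half-spaces. The answer turns out to depend on the value of the contraction constant.

### (*a*) *The framework*

Let $E=[-1,1]^d$, and let $\mathcal P(E)$ be the set of its Borel probabilities. Given Markov kernels $(K_m)_{m\in\mathcal P(E)}$ on $E$, consider the chain defined by

$$\mathbb P[X_{n+1}\in A\mid\mathcal T_n]=K_{S_n}(X_n,A),\qquad S_n:=\frac1{n+1}\sum_{0\leqslant i\leqslant n}\delta_{X_i},$$

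where $\mathcal T_n=\sigma(X_0,\dots,X_n)$. We assume that $K_{S_n}(x,A)$ is jointly measurable in $x$ and $X_0,\dots,X_n$. Each $K_m$ will have a unique invariant probability $\varpi(m)$, and the target is the solution of $\Pi=\varpi(\Pi)$. We call the kernels *memoryless* if $K_m(x,\cdot)=\varpi(m)$ for all $x$.

A half-space is a set $H=\{\phi>0\}$ with $\phi$ affine, possibly constant. We take for $\mathcal F$ the collection of their indicators, and write, for a signed measure $\sigma$,

$$\|\sigma\|:=\sup_H|\sigma(H)|.$$

The bound $|\sigma(A)|\leqslant\|\sigma\|$ extends to pointwise limits of half-spaces, in particular to closed ones.

The distance $\|p-p'\|$ is an affine-invariant extension of the Kolmogorov distance, and it is complete on $\mathcal P(E)$. Indeed, a Cauchy sequence has a weak limit point $p$, and the distribution functions of its one-dimensional projections converge uniformly, necessarily to those of $p$. Thus $\mathcal F$ is a test-functions collection in the sense of Del Moral & Miclo.

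### (*b*) *The question and earlier work*

Hypothesis 4.1 of Del Moral & Miclo (2004) requires that

$$|\varpi(m)[f]-\varpi(m')[f]|\leqslant\int|m[h]-m'[h]|\,\gamma_{f,m}(\mathrm dh),\qquad f\in\mathcal F,\tag{1.1}$$

for non-negative measures $\gamma_{f,m}$ on $\mathcal F$ of mass at most $\Lambda<1$. Can the integral be replaced by $\Lambda$ times a supremum over $h$?

For the total variation distance it cannot, for a simple reason. Let $p\neq q$ be diffuse and let $a(m)$ be the atomic mass of $m$. Then $m\mapsto p+\Lambda a(m)(q-p)$ is a contraction with fixed point $p$, while the chain samples from $p+\Lambda(q-p)$. Half-spaces do not suffer from this defect, because empirical measures of independent samples converge in the norm $\|\cdot\|$ (Vapnik & Chervonenkis 1971).

Nevertheless, under the mixing and regularity conditions of hypothesis 3.1 below, we find the following.

- Every contraction with constant $\Lambda<1/d$ gives $\|S_n-\Pi\|\to0$ almost surely (theorem 3.3).
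- For $d\geqslant2$, some contractions with constant $1/(1+\lfloor d/2\rfloor)$ lead the chain to a wrong weak limit. This happens almost surely if $d\leqslant3$, and with probability as close to one as desired otherwise (theorem 4.1).

For $d=2$, convergence is thus guaranteed if and only if $\Lambda<1/2$. For $d\geqslant3$ we locate the critical constant within a factor of two, and leave its exact value open. If orthants replace half-spaces, the critical constant is $1$ in every dimension.

Related convergence results use other structures. The dynamical approach of Benaïm *et al.* (2002) works in the weak topology, for which our mappings need not be continuous. Du *et al.* (2023) and Alfonsi *et al.* (2026) assume contraction for Wasserstein distances. Fort *et al.* (2011) prove laws of large numbers for adaptive and interacting chains, with the convergence of the invariant probabilities to be established separately. We know of no earlier instance of a critical contraction constant strictly between $0$ and $1$ for these chains.

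Our proofs use several existing ideas. Applying a contraction to a measure of non-compactness goes back to Darbo (1955), and the measure we use is a version of that of Istrăţescu (1972). Adaptive bisection, familiar from Littlestone (1988), is the standard obstruction to uniform martingale laws of large numbers (Rakhlin *et al.* 2015). Zaitsev (1998) showed that very different planar laws can be almost indistinguishable by half-planes, and this phenomenon lets us hide a bisection inside a contraction. Finally, Blanchard & Kpotufe (2025) reduce online learnability of half-spaces under distributional constraints to one-dimensional projections. Proposition 2.2 is a quantitative reduction of a similar kind, for a different problem.

### (*c*) *Plan of the paper*

Section 2 contains a deterministic estimate, which is the source of the factor $d$. We apply it to the chain in § 3. The counterexample is built in § 4, and § 5 draws the consequences. Appendix A recalls a decomposition of sequences of vectors, and Appendix B compares our hypotheses with those of Del Moral & Miclo.

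## 2. A non-compactness estimate

For a sequence $p=(p_n)$ in $\mathcal P(E)$, define

$$\beta(p):=\sup_{\mathcal U}\ \lim_{n,\mathcal U}\ \lim_{n',\mathcal U}\|p_n-p_{n'}\|,\qquad e(p):=\sup_\phi\ \lim_{\eta\downarrow0}\ \limsup_n\,p_n(0<\phi<\eta).$$

Here $\mathcal U$ ranges over the free ultrafilters on $\mathbb N$ and $\phi$ over the affine functions. If $\beta(p)=0$, then $p$ has no infinite uniformly separated subsequence, so it is relatively compact. The number $e(p)$ is the largest mass which can approach a hyperplane from one side.

**Lemma 2.1.** *We have $e(p)\leqslant\beta(p)$.*

*Proof.* Fix $\phi$, and let $c$ be the corresponding limit in the definition of $e(p)$. Choose an increasing sequence $(n_i)$ with $p_{n_i}(0<\phi<1/i)\geqslant c-1/i$, and a free ultrafilter $\mathcal U$ containing its range. Put $c'=\lim_{n,\mathcal U}p_n(\phi>0)$. For all $n$ and $\eta>0$,

$$\lim_{n',\mathcal U}\|p_n-p_{n'}\|\geqslant p_n(\phi\geqslant\eta)-(c'-c).$$

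Let $\eta$ decrease to zero, and then take the limit in $n$. ∎

We need a converse in which the one-sided bound is assumed only for a restricted set of directions. Let $\mathbb D$ be a subfield of $\mathbb R$. A *flat* is a non-empty affine subspace $P$ of $\mathbb R^d$. We denote its open $\eta$-neighbourhood by $P^\eta$, and the possibly empty affine span of $P\cap\mathbb D^d$ by $P^\circ$.

**Proposition 2.2.** *Let $S=(S_n)$ be a sequence of finitely supported probabilities on $E$, and let $e\geqslant0$. Assume that*

$$\lim_{\eta\downarrow0}\limsup_nS_n(0<\psi<\eta)\leqslant e\tag{2.1}$$

*for every affine $\psi$ whose linear part has coefficients in $\mathbb D$, and that*

$$\lim_{\eta\downarrow0}\limsup_nS_n(P^\eta\setminus P^\circ)\leqslant2e\tag{2.2}$$

*for every flat $P\neq\mathbb R^d$. Then $\beta(S)\leqslant de$.*

The proof descends through a sequence of flats. Each use of (2.1) costs $e$ and removes one dimension. Each use of (2.2) costs $2e$ and removes at least two.

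*Proof.* Fix $\mathcal U$. All limits in $n$ and $n'$ are taken along $\mathcal U$, and 'for most $n$' means for all $n$ in a member of $\mathcal U$. Put $s(A)=\lim_nS_n(A)$, which is finitely additive. Given half-spaces $H_{n,n'}$, define

$$\Delta(A):=\lim_n\lim_{n'}\,(S_n-S_{n'})(A\cap H_{n,n'}).$$

Since $S_n-S_{n'}$ has mass zero, it suffices to show that $\Delta(\mathbb R^d)\leqslant de$ for every choice of these half-spaces.

Call a flat $Q$ *tame* if $Q=Q^\circ$ or if $Q$ is a point. We prove by induction on $q=\dim Q$ that $\Delta(Q)\leqslant qe$ for tame $Q$. For a point this follows from $\lim_n\lim_{n'}|S_n(Q)-S_{n'}(Q)|=0$.

*Step 1: a flag in $Q$.* Let $q\geqslant1$. Write $Q\cap H_{n,n'}=\{\phi_{n,n'}>0\}$, where $\phi_{n,n'}$ has norm one in the finite-dimensional space of affine functions on $Q$. Put $\phi_n=\lim_{n'}\phi_{n,n'}$. By lemma A 1, for most $n$,

$$\phi_n=\sum_{1\leqslant i\leqslant r}a_{i,n}\psi_i,\qquad a_{i,n}>0,\qquad\lim_n\frac{a_{i+1,n}}{a_{i,n}}=0,\tag{2.3}$$

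where $\psi_1,\dots,\psi_r$ are linearly independent and do not depend on $n$.

Let $P_i=\{x\in Q:\psi_1(x)=\dots=\psi_i(x)=0\}$. This set is either empty or a flat of dimension $q-i$. Let $k\in\{0,\dots,r\}$ be maximal such that $P_1,\dots,P_k$ are all tame flats.

We may assume that, for $i\leqslant k$, $\psi_i$ is the restriction of a function allowed in (2.1). Indeed, such a function with zero set $P_i$ in $P_{i-1}$ exists. If $P_i$ is a point, take a coordinate minus a constant; otherwise use linear algebra over $\mathbb D$. On $Q$, this function is a combination of $\psi_1,\dots,\psi_i$ whose last coefficient can be taken positive. Substituting it for $\psi_i$ preserves the form (2.3) and all the $P_j$.

There are three cases, and in each we define a set $F$.

1. If $k=r$, let $F=P_k$. By induction, $\Delta(F)\leqslant(q-k)e$.
2. If $k<r$ and $P_{k+1}$ is empty, let $F=\emptyset$. Then $\Delta(F)=0\leqslant(q-k)e$.
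3. Otherwise $P_{k+1}$ is a flat which is not tame, so $q-k-1\geqslant1$. Let $F=P_{k+1}^\circ$. It is empty, or tame of dimension at most $q-k-2$, so $\Delta(F)\leqslant(q-k-2)e$.

It remains to bound $\Delta(Q\setminus F)$ by $ke$ in the first two cases and by $(k+2)e$ in the third.

*Step 2: an upper bound at time $n$.* Let $h=\min(k+1,r)$ and fix $\eta>0$. Inside $Q\cap E$, set

$$N=\bigcup_{i\leqslant k}\{0<\psi_i<\eta\},\qquad M=\bigcap_{i\leqslant h}\{|\psi_i|<\eta\},$$

$$B=\bigcup_{i\leqslant h}\{\psi_i\geqslant\eta,\ |\psi_j|<\eta\text{ for all }j<i\}.$$

Put $M'=P_k$ in case 1 and $M'=M$ otherwise. We claim that, for most $n$,

$$\{x\in Q\cap E:\phi_n(x)\geqslant0\}\subset N\cup B\cup M'.\tag{2.4}$$

Take $x\notin N\cup B$. If $x\notin M$, let $i\leqslant h$ be the first index with $|\psi_i(x)|\geqslant\eta$. Then $\psi_i(x)\leqslant-\eta$, and $\psi_j(x)\leqslant0$ for $j<i$. By (2.3), $\phi_n(x)<0$ for most $n$, uniformly in such $x$. If $x\in M$ and we are in case 1, all the $\psi_i(x)$ are non-positive, so $\phi_n(x)<0$ unless $x\in P_k$. This proves (2.4).

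For fixed $n$ and most $n'$, every atom of $S_n$ in $Q\cap H_{n,n'}$ satisfies $\phi_n\geqslant0$. Hence

$$\lim_n\lim_{n'}S_n((Q\setminus F)\cap H_{n,n'})\leqslant s(N)+s(B)+s(M'\setminus F).\tag{2.5}$$

*Step 3: a lower bound at time $n'$.* Let

$$\omega(\eta):=\sum_{j\leqslant h}\ \sup_{\eta'>0}\,s(\eta'\leqslant|\psi_j|<\eta).$$

This tends to zero with $\eta$, because $s(|\psi_j|<\eta)$ is a bounded monotone function of $\eta$.

By (2.3), for most $n$ there is $\eta'>0$, depending on $n$, such that $\phi_n\geqslant\frac12\eta\min_ia_{i,n}$ on the part of $B$ where none of $|\psi_1|,\dots,|\psi_h|$ lies in $[\eta',\eta)$. As $\phi_{n,n'}\to\phi_n$ uniformly on $Q\cap E$, this part of $B$ is contained in $H_{n,n'}$ for most $n'$. Also $B\cap F=\emptyset$. Therefore

$$\lim_n\lim_{n'}S_{n'}((Q\setminus F)\cap H_{n,n'})\geqslant s(B)-\omega(\eta).$$

Subtracting this from (2.5), we obtain

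$$\Delta(Q\setminus F)\leqslant s(N)+s(M'\setminus F)+\omega(\eta).$$

Let $\eta\downarrow0$. The first term has limit at most $ke$, by (2.1). The second is zero in case 1, and is eventually zero in case 2 by compactness of $E$. In case 3, $M$ is eventually contained in any given neighbourhood of $P_{k+1}$, so (2.2) bounds the limit of the second term by $2e$. This completes the induction. ∎

## 3. Almost-sure convergence below $1/d$

We now return to the chain. The first hypothesis concerns mixing and regularity, and the second replaces (1.1).

**Hypothesis 3.1.** *Each $K_m$ has an invariant probability $\varpi(m)$. There are a constant $C$ and a sequence $\epsilon_l\to0$ such that, for all $m,m',p,p'\in\mathcal P(E)$, $x\in E$ and $l\geqslant1$,*

$$\begin{aligned}\|pK_m-p'K_m\|&\leqslant C\|p-p'\|,\\ \|\delta_xK_m^l-\varpi(m)\|&\leqslant\epsilon_l,\\ \|\delta_xK_m-\delta_xK_{m'}\|&\leqslant C\|m-m'\|_{\rm tv}.\end{aligned}$$

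**Hypothesis 3.2.** *There is $\Lambda<1$ such that $\|\varpi(m)-\varpi(m')\|\leqslant\Lambda\|m-m'\|$ for all $m,m'\in\mathcal P(E)$.*

Under these hypotheses $\varpi$ has a unique fixed point $\Pi$. For memoryless kernels, hypothesis 3.1 follows from hypothesis 3.2.

**Theorem 3.3.** *Assume hypotheses 3.1 and 3.2 with $\Lambda<1/d$. Then $\|S_n-\Pi\|\to0$ almost surely, for any law of $X_0$.*

The main task is to prove that the trajectory $(S_n)$ is relatively compact for the norm $\|\cdot\|$.

### (*a*) *Conditional laws*

Fix $l\geqslant1$. Let $\mu_k$ be the conditional law of $X_{k+l}$ given $\mathcal T_k$, obtained by composing the transition kernels. Call random sets $A_k$ *adapted* if $\mathbf 1_{A_k}(x)$ is jointly measurable with respect to $\mathcal T_k$ and the Borel $\sigma$-field, for all $k$ beyond a deterministic index.

**Lemma 3.4.** *Under hypothesis 3.1, $\limsup_k\|\mu_k-\varpi(S_k)\|\leqslant\epsilon_l$. Moreover, for adapted sets $A_k$, almost surely*

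$$\frac1n\sum_{k<n}\big(\mathbf 1_{A_k}(X_{k+l})-\mu_k(A_k)\big)\longrightarrow0.\tag{3.1}$$

*Proof.* For $f\in\mathcal F$, telescoping gives

$$\mu_k[f]-K_{S_k}^l[f](X_k)=\sum_{0\leqslant i<l}\mathbb E\big[\delta_{X_{k+i}}(K_{S_{k+i}}-K_{S_k})K_{S_k}^{l-i-1}[f]\bigm|\mathcal T_k\big].$$

Since $\|S_{k+i}-S_k\|_{\rm tv}\leqslant2i/(k+1)$, the $i$th term is at most $2iC^{l-i}/(k+1)$ in absolute value, uniformly in $f$. The first assertion follows. For the second, the summands with $k$ in a given residue class modulo $l$ are bounded martingale differences. ∎

Put $S_n^\varpi=(n+1)^{-1}\sum_{k\leqslant n}\varpi(S_k)$. Letting $l\to\infty$ in the lemma, we see that

$$S_n(A)-S_n^\varpi(A)\longrightarrow0\quad\text{a.s.}\tag{3.2}$$

for each fixed set $A$ whose indicator is a pointwise limit of test functions.

### (*b*) *A countable field attached to the trajectory*

The hyperplanes near which $S_n$ accumulates may depend on the whole future of the chain, so (3.1) does not apply to them. The field $\mathbb D$ serves to single out flats which are known at a finite time.

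**Lemma 3.5.** *Almost surely, there is a countable field $\mathbb D$ for which $(S_n)$ satisfies (2.1) and (2.2) with $e=e(\mu)$, where $\mu=(\mu_k)$.*

*Proof.* Adjoin to $\mathcal T_0$, and hence to every $\mathcal T_k$, independent uniform variables $(U_i)$ which are independent of the chain. Choose a measurable $\chi:\mathcal P(E)\times[0,1]\to E$ such that $\chi(p,U_1)$ has law $p$. Given the chain, the $\mathcal T_k$-measurable points $\chi(\mu_k,U_i)$, $i\geqslant1$, form an independent sample from $\mu_k$.

Let $\mathbb D$ be the field generated by the coordinates of all these points, for all $k$. Its elements can be listed as countably many random variables, each measurable with respect to some $\mathcal T_k$. We can therefore apply (3.1) simultaneously to all the sets built below from this list and from rational parameters.

Differences of two affine subspaces form a Vapnik–Chervonenkis class, on which the empirical measures of each auxiliary sample converge uniformly. Hence, almost surely,

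$$\text{every such difference which misses }\mathbb D^d\text{ is }\mu_k\text{-null for all }k.\tag{3.3}$$

To prove (2.1), take a linear form $\psi$ with coefficients in the list, and rationals $u$ and $c>0$. Put

$$t_k=\inf\{t:\mu_k(t<\psi<u)\leqslant c\},\qquad A_k=\{t_k<\psi<u\}.$$

These sets are adapted, and $\mu_k(A_k)\leqslant c$. If a real $t$ satisfies $\limsup_k\mu_k(t<\psi<u)<c$, then $\{t<\psi<u\}\subset A_k$ for large $k$. So (3.1) gives, simultaneously for all real $t$,

$$\limsup_nS_n(t<\psi<u)\leqslant\limsup_k\mu_k(t<\psi<u).$$

Letting $u\downarrow t$ yields (2.1) for $\psi-t$.

To prove (2.2), let $P\neq\mathbb R^d$ be a flat. A finite-dimensional real vector space is not a countable union of proper subspaces. We can thus choose a $1$-Lipschitz affine $\phi$ which vanishes on $P$ and at no point of $\mathbb D^d\setminus P$. By (3.3), $\{\phi=0\}\setminus P^\circ$ is null for every $\mu_k$.

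For rational $\eta>0$, choose an affine $\psi$ with rational coefficients such that $|\psi-\phi|<\eta$ on $E$. The set $A=\{|\psi|<2\eta\}\setminus P^\circ$ is described by rationals and finitely many elements of the list. Consequently,

$$\limsup_nS_n(P^\eta\setminus P^\circ)\leqslant\limsup_nS_n(A)\leqslant\limsup_k\mu_k(A)\leqslant\limsup_k\mu_k(0<|\phi|<3\eta).$$

As $\eta\downarrow0$, the right-hand side has limit at most $2e(\mu)$. ∎

### (*c*) *Proof of theorem 3.3*

Combining proposition 2.2 with lemmas 2.1, 3.4 and 3.5, we get, almost surely,

$$\beta(S)\leqslant d\,e(\mu)\leqslant d\,\beta(\mu)\leqslant d\big(\beta((\varpi(S_n))_n)+2\epsilon_l\big)\leqslant d\Lambda\,\beta(S)+2d\epsilon_l.$$

Since $l$ is arbitrary and $d\Lambda<1$, we have $\beta(S)=0$. So $(S_n)$ is relatively compact. The same is then true of $(\varpi(S_n))$, and of $(S_n^\varpi)$, which lies in its convex hull.

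By (3.2), almost surely every limit point of $S_n-S_n^\varpi$ vanishes on all half-spaces with rational coefficients. Its Fourier transform then vanishes on a dense set, so it is zero. Thus $\|S_n-S_n^\varpi\|\to0$, and

$$\limsup_n\|S_n-\Pi\|=\limsup_n\|S_n^\varpi-\Pi\|\leqslant\Lambda\limsup_n\|S_n-\Pi\|.$$

The theorem follows. ∎

## 4. An example with a wrong limit

We now show that a restriction of order $1/d$ is necessary.

**Theorem 4.1.** *Let $d\geqslant2$ and $0<\epsilon<1$. There are memoryless kernels satisfying hypothesis 3.2 with $\Lambda=1/(1+\lfloor d/2\rfloor)$, a starting point and a probability $\pi\neq\Pi$ such that*

$$\mathbb P[S_n\to\pi\text{ weakly}]\geqslant1-\epsilon.$$

*For $d=2$ and $d=3$ this probability is one.*

Here weak convergence is meant against continuous functions. Half-spaces with $\pi$-null boundary separate probabilities. On the above event, $S_n[f]$ therefore has a limit different from $\Pi[f]$ for some fixed $f\in\mathcal F$.

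The mechanism is easiest to see in the plane. Each new point is drawn from a law symmetric about the origin, and so at distance at most $1/2$ from $\delta_0$. A bisection on its direction keeps all the points in one open half-plane bounded by a line through the origin. Thus $S_n$ stays at distance $1$ from $\delta_0$, and sampling restores the factor of two which the contraction removed. The radii are spread over so many scales that half-planes hardly detect the choice of direction. In higher dimensions we stack $\lfloor d/2\rfloor$ such planes.

### (*a*) *Laws whose direction is almost invisible*

Let $L=\lfloor d/2\rfloor$ and $\Gamma=2L/(L+1)\in[1,2)$. Write $x^1,\dots,x^L\in\mathbb R^2$ for the first $L$ pairs of coordinates of $x$. If $d$ is odd, the last coordinate of every point we construct is zero.

Take the following independent variables: $W_1,\dots,W_L$ uniform on the unit disc, $\kappa$ uniform on $\{1,\dots,L\}$, a fair sign $\zeta$, and $U$ uniform on $(0,1)$. Let $\pi$ be the law of

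$$Y=(W_1,\dots,W_{\kappa-1},0,\dots,0).$$

It is symmetric, with an atom of mass $1/L$ at the origin.

Let $\pi_n$ be the empirical measure of independent copies $Y_1,\dots,Y_n$ of $Y$. Since $\|\pi_n-\pi\|\to0$ almost surely, we can choose integers $N_0=0$ and $N_j\geqslant6\cdot2^j(N_{j-1}+1)$ such that

$$\Omega_0:=\{\|\pi_n-\pi\|\leqslant2^{-j}/6\text{ for all }j\geqslant1,\ n\geqslant N_j\}$$

has probability at least $1-\epsilon$. If $L=1$, then $\pi=\delta_0$ and $\Omega_0$ is certain.

For $0<\alpha\leqslant\frac12$, set

$$I(\alpha):=\sup_{v\in\mathbb R^2,\,|v|=1}\int_{-1}^2\big||v\cdot(1,t)|^{-\alpha}-1\big|\,\mathrm dt.$$

We have $|w^{-\alpha}-1|\leqslant2\alpha(1+w^{-1/2})$ for $0<w\leqslant3$. The integral of $|v\cdot(1,t)|^{-1/2}$ over $[-1,2]$ is bounded uniformly in $v$, as one sees by separating the cases $|v_2|\geqslant\frac14$ and $|v_2|<\frac14$. Hence $I(\alpha)\to0$ as $\alpha\to0$.

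For $j\geqslant1$, put $\rho_j=100^{-j}$ and $\eta_j=3^{-N_j}/2$. Choose a decreasing sequence $\alpha_j\in(0,\frac12]$ such that

$$\tau_j:=2I(\alpha_j)/\eta_j^2\quad\text{satisfies}\quad5N_j\tau_j\leqslant2^{-j}.\tag{4.1}$$

Let $R_j=\rho_jU^{1/\alpha_j}$. For $\theta\in[0,1]$, let $\Theta$ be independent of the preceding variables, with density

$$q_{j,\theta}(t)=\eta_j^{-1}(1-|t-\theta|/\eta_j)_+.$$

We define $\nu_{j,\theta}\in\mathcal P(E)$ as the law of

$$\big(W_1,\dots,W_{\kappa-1},\ \zeta R_j(1,\Theta),\ 0,\dots,0\big).\tag{4.2}$$

This law is symmetric and does not charge the origin. The point (4.2) is within distance $3\rho_j$ of $Y$.

**Lemma 4.2.** *Let $H=\{x:a\cdot x>b\}$ with $b>0$. There are numbers $g_j\downarrow0$ and $s_j\geqslant0$, depending on $H$, such that $g_j+s_j\leqslant1/(2L)$ and, for all $\theta,\theta'\in[0,1]$,*

$$|(\nu_{j,\theta}-\pi)(H)-g_j|\leqslant\tau_js_j,\qquad|(\nu_{j,\theta}-\nu_{j,\theta'})(H)|\leqslant\tau_js_j|\theta-\theta'|.$$

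*Proof.* For $1\leqslant k\leqslant L+1$, put

$$Z_k=\sum_{i<k}a^i\cdot W_i,\qquad h_k(t)=\mathbb P[|Z_k+t|\leqslant b].$$

The variable $Z_k$ either vanishes or has a symmetric log-concave density. So $h_k$ is even, continuous at zero, and of the form $h_k(t)=\xi_k([t,\infty))$ for $t\geqslant0$, with $\xi_k$ a finite non-negative measure. By symmetry,

$$(\nu_{j,\theta}-\pi)(H)=\frac1{2L}\sum_{k\leqslant L}\Big(h_k(0)-\int\mathbb E\,h_k\big(R_j|a^k\cdot(1,t)|\big)\,q_{j,\theta}(t)\,\mathrm dt\Big).\tag{4.3}$$

Define

$$g_j=\frac1{2L}\sum_{k\leqslant L}\big(h_k(0)-\mathbb E\,h_k(R_j|a^k|)\big),\qquad s_j=\frac1{2L}\sum_{k\leqslant L}\big(\mathbb E\,h_k(R_j|a^k|)-h_{k+1}(0)\big).$$

The sum $g_j+s_j$ telescopes and is at most $1/(2L)$. Since $R_j\downarrow0$, we have $g_j\downarrow0$.

Let $\Phi(u)=\mathbb P[R_j\leqslant u]=\min(1,(u/\rho_j)^{\alpha_j})$. For a unit vector $v$, let $\Psi(u)=\mathbb P[|v\cdot W_1|\leqslant u]$, so that $\Psi(u)\leqslant2u$. We claim that $\Phi\geqslant\Psi$ and that, for $0<w\leqslant3$ and $u\geqslant0$,

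$$|\Phi(u/w)-\Phi(u)|\leqslant2|w^{-\alpha_j}-1|\,(\Phi(u)-\Psi(u)).\tag{4.4}$$

If $u\geqslant3\rho_j$, then $\Phi(u/w)=\Phi(u)=1$. If $u<3\rho_j$, the left-hand side is at most $|w^{-\alpha_j}-1|\Phi(u)$, while $\Phi(u)\geqslant u/(3\rho_j)\geqslant2\Psi(u)$. This proves the claim.

Suppose that $a^k\neq0$. Replace $u$ by $u/|a^k|$ and integrate with respect to $\xi_k(\mathrm du)$. As $\mathbb E\,h_k(|a^k\cdot W_k|)=h_{k+1}(0)$, the $k$th summand of $s_j$ is non-negative, and

$$\big|\mathbb E\,h_k(R_j|a^k|w)-\mathbb E\,h_k(R_j|a^k|)\big|\leqslant2|w^{-\alpha_j}-1|\big(\mathbb E\,h_k(R_j|a^k|)-h_{k+1}(0)\big).$$

If $a^k=0$, that summand and both sides vanish. Now take $w=|a^k\cdot(1,t)|/|a^k|$ when $a^k\neq0$, and integrate over $t\in[-1,2]$ in (4.3). The two estimates follow from

$$q_{j,\theta}\leqslant\eta_j^{-2},\qquad|q_{j,\theta}-q_{j,\theta'}|\leqslant\eta_j^{-2}|\theta-\theta'|,$$

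and the fact that both densities have integral one. ∎

### (*b*) *The contraction*

Write $[t]=\min(1,\max(0,t))$. We must choose, as functions of $m$, a direction $\theta$ and a law for the scale $j$.

For $t\in[0,1]$, let $D_t$ be the set of $x$ for which the numbers $x_2^k-tx_1^k$, $1\leqslant k\leqslant L$, are not all zero and the last non-zero one is positive. It is the pointwise limit of the half-spaces $\{\sum_kM^k(x_2^k-tx_1^k)>0\}$ as $M\to\infty$. Hence $m\mapsto m(D_t)$ is $1$-Lipschitz. With $t$ ranging over the rationals of $[0,1]$, put

$$\theta_j^+(m)=\sup_t\{t-N_j(1-m(D_t))\},\qquad\theta_j^-(m)=\inf_t\{t+N_j(1-m(D_t))\}.$$

The direction is $\theta_j(m)=[(\theta_j^+(m)+\theta_j^-(m))/2]$. It is an $N_j$-Lipschitz function of $m$.

Let $\mathcal H_j$ be the family of half-spaces $\{a\cdot x>b\}$ with rational coefficients, $|a|\leqslant1$ and $b\geqslant2^{-j}$. Define

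$$G_j(m)=\Gamma\sup_{H\in\mathcal H_j}(m-\pi)(H),\qquad G_\infty=\sup_jG_j,$$

$$A_j(m)=(1-2^{-j})\big[\max\{G_j(m)-2^{-j},\ 1-G_\infty(m)\}\big],\qquad A_0=0.$$

The sequence $A_j(m)$ is non-decreasing in $j$ and lies in $[0,1]$. Each $A_j$ is $(1-2^{-j})\Gamma$-Lipschitz. We can now set

$$\varpi(m):=\pi+\sum_{j\geqslant1}\big(A_j(m)-A_{j-1}(m)\big)\big(\nu_{j,\theta_j(m)}-\pi\big),\tag{4.5}$$

which is a probability. All the suprema and infima are countable, so the measurability required in § 1 holds.

**Lemma 4.3.** *The mapping (4.5) is $1/(L+1)$-Lipschitz, and $\pi$ is not its fixed point.*

*Proof.* Let $\delta=\|m-m'\|$. By taking complements and limits, it suffices to test half-spaces $H=\{a\cdot x>b\}$ with $b>0$. In (4.5), split $(\nu_{j,\theta}-\pi)(H)$ into $g_j$ and a remainder.

By summation by parts, the contribution of the $g_j$ to $|(\varpi(m)-\varpi(m'))(H)|$ is at most

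$$\sum_j|A_j(m)-A_j(m')|(g_j-g_{j+1})\leqslant\Gamma\delta\sum_j(1-2^{-j})(g_j-g_{j+1})=\Gamma\delta\sum_j2^{-j}g_j.$$

Each weight $A_j-A_{j-1}$ lies in $[0,1]$ and is $4$-Lipschitz. By lemma 4.2 and (4.1), the remainders contribute at most

$$\delta\sum_j(4+N_j)\tau_js_j\leqslant\Gamma\delta\sum_j2^{-j}s_j.$$

The total is at most $\Gamma\delta/(2L)=\delta/(L+1)$.

Finally, $G_\infty(\pi)=0$, so $\varpi(\pi)=\sum_j2^{-j}\nu_{j,\theta_j(\pi)}$. Unlike $\pi$, this measure does not charge the origin. ∎

### (*c*) *The trajectory*

Let $X_0$ have last pair of coordinates $X_0^L=(0,1)$, and all other coordinates zero. Thus $X_0\in D_t$ for all $t$.

We realize a step of the chain as follows. First draw $J_{n+1}\in\{1,2,\dots,\infty\}$ so that, given the past, $J_{n+1}\leqslant j$ with probability $A_j(S_n)$. If $J_{n+1}=j<\infty$, define $X_{n+1}$ by (4.2), with fresh variables and $\theta=\theta_j(S_n)$. Otherwise let $X_{n+1}=Y_{n+1}$. In both cases $Y_{n+1}$ is the copy of $Y$ formed from the fresh variables. The $Y_n$ are independent with law $\pi$, and $\Omega_0$ refers to them.

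Let $V_n$ be the set of $t\in[0,1]$ such that $D_t$ contains $X_0,\dots,X_n$.

**Lemma 4.4.** *Suppose that $V_n$ is an interval of length at least $3^{-n}$.*

(i) *Some $H\in\bigcup_j\mathcal H_j$ contains $X_0,\dots,X_n$, and $G_\infty(S_n)\geqslant1$.*

(ii) *If $J_{n+1}=j<\infty$ and $n<N_j$, then $V_{n+1}$ is an interval of length at least $3^{-n-1}$.*

*Proof.* Take $t\in V_n$. One of the linear forms approximating $D_t$ is positive at all of $X_0,\dots,X_n$. Normalizing and perturbing it gives $H$. Since $\pi$ is symmetric and has mass $1/L$ at the origin, $\pi(H)\leqslant(L-1)/(2L)$. Hence $(S_n-\pi)(H)\geqslant(L+1)/(2L)=1/\Gamma$, which proves (i).

If $n<N_j$ and $t\notin V_n$, then $N_j(1-S_n(D_t))\geqslant1$. So $\theta_j^\pm(S_n)$ are the endpoints of $V_n$, and $\theta_j(S_n)$ is its midpoint. The new point belongs to $D_t$ when $\zeta(\Theta-t)>0$, and does not when $\zeta(\Theta-t)<0$. Thus $V_{n+1}$ is one of the two pieces into which $\Theta$ cuts $V_n$. Its length is at least $3^{-n}/2-\eta_j\geqslant3^{-n-1}$. ∎

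*Proof of theorem 4.1.* We work on $\Omega_0$ and show by induction on $n$ that

$$V_n\text{ is an interval of length at least }3^{-n},\qquad J_i<\infty\ \text{ and }\ i\leqslant N_{J_i}\quad(1\leqslant i\leqslant n).\tag{4.6}$$

This is true for $n=0$. Assume it for $n$. By lemma 4.4 (i),

$$A_j(S_n)=(1-2^{-j})[G_j(S_n)-2^{-j}],$$

and this tends to $1$ as $j\to\infty$. Hence $J_{n+1}<\infty$ almost surely.

Consider $j\geqslant1$ with $n\geqslant N_j$, and $H=\{a\cdot x>b\}\in\mathcal H_j$. By (4.6), every index $N_{j-1}<i\leqslant n$ has $J_i\geqslant j$, so that $|X_i-Y_i|\leqslant3\rho_j$. It follows that

$$(S_n-\pi)(H)\leqslant\frac{N_{j-1}+1}{n+1}+\|\pi_n-\pi\|+\pi(b-3\rho_j<a\cdot x\leqslant b).$$

The first two terms are at most $2^{-j}/6$ each. A symmetric unimodal density is at most $1/(2t)$ at $t>0$, and $b-3\rho_j\geqslant2^{-j-1}$. Applied to the variables $Z_k$, this bounds the third term by $3\rho_j2^j\leqslant2^{-j}/6$.

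Since $\Gamma<2$, we get $G_j(S_n)\leqslant2^{-j}$ and $A_j(S_n)=0$. No such $j$ can be drawn, so $n<N_{J_{n+1}}$. Lemma 4.4 (ii) completes the induction.

By (4.6), $J_n\to\infty$, so $X_n-Y_n\to0$. As $\pi_n\to\pi$ on $\Omega_0$, the measures $S_n$ converge weakly to $\pi$. Lemma 4.3 gives the contraction constant and shows that $\pi\neq\Pi$. ∎

## 5. The critical constant

Call $\Lambda\in[0,1)$ *sufficient* if hypotheses 3.1 and 3.2 with this constant always imply $\|S_n-\Pi\|\to0$ almost surely. Let $\Lambda_c(d)$ be the supremum of the sufficient constants. Theorems 3.3 and 4.1 combine as follows.

**Corollary 5.1.** *For the half-space distance on $[-1,1]^d$,*

$$\frac1d\leqslant\Lambda_c(d)\leqslant\frac1{1+\lfloor d/2\rfloor}.$$

*For $d=2$, a constant $\Lambda$ is sufficient if and only if $\Lambda<\frac12$.*

Both statements remain true if one asks only that $S_n[f]\to\Pi[f]$ in probability for each $f\in\mathcal F$, or for each continuous $f$.

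Even below the critical value, $\|S_n-\Pi\|$ admits no rate of convergence depending only on $d$ and $\Lambda$.

**Proposition 5.2.** *Let $d\geqslant2$, $0<\Lambda<1$ and $N\in\mathbb N$. There are memoryless kernels satisfying hypothesis 3.2 with constant $\Lambda$, and a starting point, such that almost surely $\|S_n-\Pi\|\geqslant\frac12$ for all $n\leqslant N$.*

*Proof.* Choose $j$ with $2^{-j}\leqslant\Lambda$ and $N_j\geqslant N$. Take $\varpi(m)=\nu_{j,\theta_j(m)}$, and $X_0$ as in § 4. This mapping is $\Lambda$-Lipschitz by lemma 4.2 and (4.1). The proof of lemma 4.4 applies with all $J_n$ equal to $j$. So $X_0,\dots,X_N$ lie in a half-space $\{a\cdot x>b\}$ with $b>0$. The fixed point is symmetric, and gives this half-space mass at most $\frac12$. ∎

Finally, the threshold is not caused by dimension alone. For the other usual extension of the Kolmogorov distance, the classical Glivenko–Cantelli argument shows that there is none.

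**Proposition 5.3.** *Replace half-spaces by the orthants $\prod_i(-\infty,t_i]$ in the definitions of $\mathcal F$ and $\|\cdot\|$. Then every $\Lambda<1$ is sufficient, in every dimension.*

*Proof.* The new distance is complete, and the proof of (3.2) used no property of half-spaces. Given $\delta>0$, quantiles of the marginals of $\Pi$ provide a finite family of orthants, with open or closed faces, such that every orthant lies between two members whose $\Pi$-masses differ by at most $\delta$. Applying (3.2) to this family gives, almost surely,

$$\limsup_n\|S_n-\Pi\|\leqslant\delta+\limsup_n\|S_n^\varpi-\Pi\|\leqslant\delta+\Lambda\limsup_n\|S_n-\Pi\|.$$

Let $\delta\downarrow0$. ∎

## Appendix A. Sequences of vectors

The following elementary fact is known in non-standard analysis as Goze's decomposition.

**Lemma A 1.** *Let $(\phi_n)$ be non-zero vectors in a finite-dimensional Euclidean space, and let $\mathcal U$ be a free ultrafilter. There are orthonormal vectors $\psi_1,\dots,\psi_r$ such that (2.3) holds for all $n$ in a member of $\mathcal U$.*

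*Proof.* Put $\psi_1=\lim_{n,\mathcal U}\phi_n/|\phi_n|$ and $a_{1,n}=\langle\phi_n,\psi_1\rangle$, which is positive for most $n$. The remainder $\phi_n-a_{1,n}\psi_1$ is orthogonal to $\psi_1$ and is $o(a_{1,n})$ along $\mathcal U$. If it vanishes for most $n$, stop. Otherwise repeat the argument with the remainders, in the orthogonal complement of $\psi_1$. ∎

## Appendix B. Comparison of the hypotheses

Besides (1.1), the almost-sure theorem of Del Moral & Miclo (2004) uses their hypotheses 3.1 and 3.2. These provide constants $L_0,L_1,L_2$, an integer $n_0\geqslant1$ and $\lambda<1$ such that, for all signed measures $\sigma$ of mass zero and all $m,m'\in\mathcal P(E)$,

$$\|\sigma K_m\|\leqslant L_0\|\sigma\|,\qquad\|\sigma K_m^{n_0}\|\leqslant\lambda\|\sigma\|,$$

$$\|\sigma(K_m-K_{m'})\|\leqslant L_1\|\sigma\|\,\|m-m'\|_{\rm tv},\qquad\|\varpi(m)-\varpi(m')\|\leqslant L_2\|m-m'\|_{\rm tv}.$$

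They imply our hypothesis 3.1, with $\epsilon_l=\lambda^{\lfloor l/n_0\rfloor}$ and $C=\max\{L_0,\ L_1+(1+L_0)L_2\}$. The first two bounds of that hypothesis are immediate, and the third follows from the identity

$$\delta_x(K_m-K_{m'})=(\delta_x-\varpi(m))(K_m-K_{m'})+(\varpi(m)-\varpi(m'))(\mathrm{Id}-K_{m'}).$$

The memoryless kernels of § 4 satisfy all four inequalities, with $L_0=L_1=\lambda=0$, $n_0=1$ and $L_2=\Lambda$. For half-planes on the square, condition (1.1) in their theorem 4.3 can therefore be replaced by contraction with constant $\Lambda$ exactly when $\Lambda<\frac12$.
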